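# Depletion of the Privacy Budget under Unforeseen Switching

Claude

*Autonomous unpublished manuscript*

**Abstract— We study differential privacy for the *current* state of a time-varying linear system whose matrices become known one step at a time. For non-contracting scalar systems, Koufogiannis and Pappas gave a causal mechanism that never perturbs the state and whose error is independent of the horizon $T$. We prove that, under $\epsilon$-differential privacy, no such mechanism exists in any dimension $n\ge2$, whichever norm defines adjacency.**

**Specifically, let $n\ge2$, $\epsilon\le1$ and $\delta\le\epsilon^2/100$, and consider the worst case over non-contracting systems without input noise. For Euclidean adjacency, the optimal mean-squared error per coordinate is $\Theta(\min\{nT,\ln(1/\delta)\}/\epsilon^2)$. For $\ell_1$ and $\ell_\infty$ adjacency, independent noise is optimal up to constants. For a general norm, the error stays bounded in $T$ if and only if $\delta>0$ and the norm is 2-uniformly convex. For each such norm, we also determine, up to constants, the trade-off between additive sensor noise and input noise.**

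## I. Introduction

A system that reports its state over a long period accumulates privacy loss. When the loss is accounted for by composition, the noise in each report must grow with the number of reports. Koufogiannis and Pappas [1] showed that this depletion can be avoided if only the *current* state is sensitive. For a scalar system $x_{t+1}=a_tx_t+u_t$, their mechanism is $\epsilon$-differentially private at every time and has mean-squared error $2/\epsilon^2$ over any horizon. It does not need future coefficients and, at a constant privacy level, it injects no input noise when $|a_t|\ge1$. For vector systems, they give a Gaussian mechanism with the weaker $(\epsilon,\delta)$ guarantee. This paper asks how much of the scalar result can survive in higher dimensions.

Existing positive results rest on gradual release [2], [3], which covers vector data when every system matrix is a multiple of the identity. Existing lower bounds for online release concern a fixed adjacency relation. The polynomial bounds for continual observation in [4] need a dimension that grows with the horizon. Online linear queries are studied in [5]–[7]. The closest argument to ours is that of Nikolov and Tang [7], who follow a binary search, as in [5], to force squared error $\Omega(T)$ for $T$ threshold queries on a histogram of dimension $2^T$. That argument uses second moments and does not distinguish pure from approximate privacy. In our problem, the dynamics shrink the adjacency relation, viewed in the initial coordinates, and depletion appears already in dimension two.

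Our contributions are three. First, without input noise, we find the optimal worst-case error of causal mechanisms for non-contracting systems under $\ell_1$, $\ell_2$ and $\ell_\infty$ adjacency, up to absolute constants. In particular, $\delta>0$ is necessary for bounded error even in the Euclidean plane. Second, we show that for a general norm the growth exponent is governed by the modulus of convexity. The upper bound comes from a causal embedding into $\ell_p$ whose distortion is independent of the horizon. Third, we bound how much input noise is needed to regenerate the budget.

Several ingredients are borrowed. Combining a correlation test with group privacy follows Steinke and Ullman [8], and group privacy also underlies the packing bounds of [9]. Telescoping $p$-th powers in a uniformly convex space is classical [10]. Distances to a flag of subspaces in a general norm appear in [11]. Obtaining pure privacy by mixing in a rare, diffuse outcome appears in [12].

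Section II formulates the problem, Section III presents the results, and Section IV discusses what remains open. The proofs are in the Appendix.

## II. Problem Formulation

We motivate the problem in Subsection II-A, recall the needed facts on differential privacy in Subsection II-B, and give the precise formulation in Subsection II-C.

### A. Unforeseen Switching

Consider an unstable scalar plant with a public command $s_t\in\{-1,1\}$ and a private constant gain:
$$m_{t+1}=m_t,\qquad z_{t+1}=4z_t-3s_tm_t. \tag{1}$$
We wish to report $(m_t,z_t)$ while hiding changes of size one in both coordinates. Taken separately, a constant and an unstable mode are each handled by [1]. Together, they pose a difficulty. An accurate report of $z_t$ reveals something about the future state $(m_T,z_T)$, and what it reveals depends on commands that have not yet been issued. We will see that every causal $\epsilon$-private mechanism for (1) without input noise has worst-case error of order at least $T^2/\epsilon^2$, whereas advance knowledge of the commands permits error $O(1/\epsilon^2)$.

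### B. Differential Privacy

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$.

**Definition 1** (Differential Privacy [13])**.** *A mechanism $\mathcal M$ on $\mathbb R^n$ is $(\epsilon,\delta)$-private if*
$$\mathbb P(\mathcal M(x')\in\mathcal S)\le e^\epsilon\,\mathbb P(\mathcal M(x)\in\mathcal S)+\delta$$
*for all measurable $\mathcal S$ and all $\|x-x'\|\le1$.*

Throughout the paper,
$$0<\epsilon\le1,\qquad 0\le\delta\le\epsilon^2/100,\qquad L=\ln(1/\delta),$$
with $L=\infty$ for $\delta=0$. Privacy is preserved by post-processing, and the parameters of independent mechanisms add. Iterating Definition 1 gives, for integers $d\ge\|x-x'\|$,
$$\mathbb P(\mathcal M(x')\in\mathcal S)\le e^{d\epsilon}\big(\mathbb P(\mathcal M(x)\in\mathcal S)+\delta/\epsilon\big). \tag{2}$$

**Theorem 2** (Laplace and Gaussian Mechanisms [13], [14])**.** *Let $Q$ be a matrix and $\Delta_i=\max_{\|v\|\le1}\|Qv\|_i$. The mechanism $x\mapsto Qx+\nu$, where $\nu$ has i.i.d. centered entries, is $(\epsilon,0)$-private for Laplace entries of variance at least $2\Delta_1^2/\epsilon^2$. For $0<\delta\le1/100$, it is $(\epsilon,\delta)$-private for Gaussian entries of variance at least $3L\Delta_2^2/\epsilon^2$.*

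### C. Causal Mechanisms

We consider the system
$$x_{t+1}=A_tx_t+W_t,\qquad \hat y_t=x_t+V_t,\qquad t=1,\dots,T,$$
with input noise $W_t$ and sensor noise $V_t$. The matrices are public and *non-contracting*: $\|A_tx\|\ge\|x\|$ for all $x$. This is the analogue of $|a_t|\ge1$. Hence
$$\Phi_{r,t}=A_r^{-1}\cdots A_{t-1}^{-1},\qquad \Phi_{t,t}=I,$$
has operator norm at most one.

A *causal mechanism* draws a seed $\omega$ independently of the initial state. It computes $V_t$ from $(\omega,A_1,\dots,A_{t-1})$ and $W_t$ from $(\omega,A_1,\dots,A_t)$. It may know $T$, and the noises may have any joint distribution. The scalar mechanism of [1, Theorem 5] has this form.

Expressed through the current state $x_t=x$, the responses so far are
$$\hat y_r=\Phi_{r,t}x+V_r-\sum_{i=r}^{t-1}\Phi_{r,i+1}W_i,\qquad r\le t. \tag{3}$$
We call the mechanism *private* if (3) is an $(\epsilon,\delta)$-private mechanism of $x$ for every $t\le T$ and every non-contracting sequence. As in the proofs of [1], fixing $x_t$ leaves the law of the noise unchanged, which corresponds to a flat prior on $x_1$. When $W\equiv0$, no prior is involved.

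**Problem 1.** *Determine $C_T^\star(F)$, the infimum over private causal mechanisms of the worst-case value of*
$$C_T=\frac1{nT}\sum_{t=1}^T\mathbb E\|V_t\|_2^2,\qquad\text{subject to}\qquad \frac\epsilon T\sum_{t=1}^{T-1}\mathbb E\|W_t\|\le F .$$
*Both the worst case and the constraint range over all non-contracting sequences.*

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to positive constants. These constants never depend on $T$, $\epsilon$, $\delta$, $F$ or the matrices.

## III. Optimal Error of Causal Mechanisms

Subsections III-A and III-B treat $F=0$, first for the standard norms and then for general ones. Subsection III-C allows input noise.

### A. The Standard Norms

For $n=1$, [1, Theorem 5] gives $C_T^\star(0)\le2/\epsilon^2$. The answer changes as soon as there is a second coordinate.

**Theorem 3.** *For all $n\ge2$ and $T\ge1$, with absolute constants,*
$$\epsilon^2C_T^\star(0)\asymp\begin{cases}\min\{nT,L\}&\text{for }\ell_2\text{ adjacency},\\ T\min\{T,L\}&\text{for }\ell_1\text{ adjacency},\\ nT\min\{nT,L\}&\text{for }\ell_\infty\text{ adjacency}.\end{cases}$$

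Thus, under Euclidean adjacency and over long horizons, the factor $\ln(1/\delta)$ paid by Gaussian mechanisms cannot be removed by any other noise distribution. Under $\ell_1$ and $\ell_\infty$ adjacency, plain composition is optimal. In the $\ell_1$ plane, the lower bound already holds for fair-coin switching between the two fixed matrices
$$\begin{bmatrix}1&-3\\0&4\end{bmatrix},\qquad\begin{bmatrix}4&0\\-3&1\end{bmatrix}. \tag{4}$$
In the $\ell_\infty$ plane, it holds for system (1). The Euclidean instances depend on $T$, but all our hard matrices have operator norm below 9.

The proof turns privacy into prediction. We construct a perturbation of the final state which, propagated backward, moves each earlier state in the direction of the *next* switching sign. Accurate reports of the perturbed trajectory are therefore correlated with future coin flips. By (2), reports of the unperturbed trajectory must show the same correlation with non-negligible probability. For a causal mechanism, this probability is exponentially small.

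**Remark 4.** Two complements are proved in the Appendix.

- Our lower bounds for $F=0$ remain valid if $V_t$ may also depend on the state, with the cost taken in the worst case over $x_1$.
- On the planar hard instances, a mechanism that knows the switching sequence in advance has error $O(1/\epsilon^2)$ with $\delta=F=0$.

### B. General Norms

We measure the flatness of the unit ball by the inverse form of its modulus of convexity,
$$\rho(\eta)=\max\Big\{\tfrac12\|a-b\|:\ \|a\|,\|b\|\le1,\ \tfrac12\|a+b\|\ge1-\eta\Big\},\qquad 0\le\eta\le1 .$$
Nordlander's theorem [15] states that, for $n\ge2$,
$$\rho(\eta)\ge\sqrt{2\eta-\eta^2}\ge\sqrt\eta. \tag{5}$$
For $p\in[2,\infty]$, the norm is *$p$-uniformly convex* if $\rho(\eta)\le\gamma\eta^{1/p}$ for some $\gamma$ and all $\eta\in(0,1]$. Every norm qualifies for $p=\infty$.

For $\ell_q$ with $1<q<\infty$, one has $\rho(\eta)\asymp\eta^{1/p}$ with $p=\max\{q,2\}$ [16]. If the unit sphere contains a segment, then $\rho\asymp1$. From here on, constants may depend on $n$, the norm and $p$, unless they are called absolute.

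**Theorem 5.** *Let $n\ge2$.*

1. *For every norm, $\ \epsilon^2C_T^\star(0)\gtrsim T\rho\big(\tfrac1{4T}\big)^2\min\{T,L\}\gtrsim\min\{T,L\}$.*
2. *For every $p$-uniformly convex norm, $\ \epsilon^2C_T^\star(0)\lesssim T^{1-2/p}\min\{T,L\}$.*

*Consequently, for fixed $\epsilon$ and $\delta$, the growth bound in part 2 holds if and only if the norm is $p$-uniformly convex. In particular, $C_T^\star(0)$ is bounded in $T$ if and only if $\delta>0$ and the norm is 2-uniformly convex.*

For example, under $\ell_4$ adjacency the error grows as $T^{3/2}$ when $\delta=0$, and as $T^{1/2}$ for fixed $\delta>0$. For a single release in fixed dimension, a change of norm costs only a constant factor. Here it changes the exponent, because the norm also determines which dynamics are non-contracting.

The mechanism for part 2, with $p<\infty$, works in the initial coordinates. Define the norms
$$|v|_t=\|A_{t-1}\cdots A_1v\|,$$
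which are nondecreasing in $t$. Let $E_k$ be the span of the first $k$ standard basis vectors $e_1,\dots,e_k$. At time $t$, the mechanism performs the following steps.

- For each $k$, it finds the point $b_k(t)$ of $e_k+E_{k-1}$ with the least norm $|\cdot|_t$, and sets $\lambda_k(t)=|b_k(t)|_t$. These points form a basis, and we write $v=\sum_kc_k(t;v)\,b_k(t)$.
- It measures $\lambda_k(t)c_k(t;x_1)$ if $t=1$, or if $\lambda_k$ has at least doubled since index $k$ was last measured.
- It adds independent noise to each new measurement and publishes the least-squares estimate of $x_t$ from all noisy measurements so far.

For $p=\infty$, it simply measures all coordinates of $x_t$ at each time. In both cases, let $Q_tx_t$ be the vector of noiseless measurements up to time $t$.

**Proposition 6.** *For a $p$-uniformly convex norm, $\|Q_tx\|_p\asymp\|x\|$, uniformly over $x$, $t$ and non-contracting sequences.*

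The point is that rows are only ever appended, with no knowledge of future matrices, and yet the distortion does not grow. For $p=2$ and $\delta>0$, the resulting mechanism does not use $T$ and runs over an infinite horizon.

### C. Regeneration by Input Noise

In [1], input noise regenerates the privacy budget. The next result quantifies this effect.

**Theorem 7.** *Let $n\ge2$, suppose that $\rho(\eta)\asymp\eta^{1/p}$ for some $p\in[2,\infty]$, and let $0<F\le1/2$. Set*
$$H=\min\{T,1/F\},\qquad \Lambda=\min\Big\{T,\ \ln\frac1{\delta+F}\Big\}.$$
*Then*
$$H^{1-2/p}\ \lesssim\ \epsilon^2C_T^\star(F)\ \lesssim\ H^{1-2/p}\Lambda .$$
*If $p=2$ or $F\le T^{-2}$, the upper bound is tight up to constants.*

For Euclidean adjacency in fixed dimension $n\ge2$, this gives
$$C_T^\star(F)\asymp\frac1{\epsilon^2}\min\Big\{T,\ \ln\frac1{\delta+F}\Big\},$$
so input effort and $\delta$ are interchangeable. For $\ell_1$ and $\ell_\infty$ adjacency, input noise is much less effective. Over long horizons the error is of order $1/(\epsilon^2F)$, up to a factor $\ln(1/F)$.

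The upper bound uses periodic perturbations of the state together with rare random kicks. Like the input noise of [1], each kick is usually zero and otherwise of Laplace type. The sensor conceals it for one step.

## IV. Discussion and Future Work

The scalar mechanism of [1] combines four properties on non-contracting systems: pure privacy, causality, no input noise, and error independent of the horizon. We showed that these cannot be combined in dimension two or more. For 2-uniformly convex norms, bounded error is recovered by allowing either $\delta>0$ or a small input effort, at a logarithmic price. For all other norms, allowing $\delta>0$ is not enough.

Some gaps remain. The bounds of Theorem 7 differ by a logarithmic factor when $p>2$ and $F>T^{-2}$. The bounds of Theorem 5 need not match when $\rho$ is not comparable to a power, and their dependence on $n$ is not optimized. Finally, our mechanisms assume that the whole state can be measured and, in Theorem 7, actuated.

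## Appendix

We first establish three tools for the lower bounds and then prove the results of Section III.

**A single-release bound.** Every private mechanism satisfies
$$C_T\gtrsim1/\epsilon^2, \tag{6}$$
with an absolute constant for the $\ell_q$ norms. To see this, let $d=\lceil1/\epsilon\rceil$, $a=d/\|e_j\|$ and $\alpha=\mathbb P(|V_{t,j}|\ge a/2)$. The event $\hat y_{t,j}\ge a/2$ has probability at most $\alpha$ at $x_t=0$ and at least $1-\alpha$ at $x_t=ae_j$. By (2), $1-\alpha\le e^2(\alpha+0.01)$. Hence $\alpha\ge0.1$ and $\mathbb EV_{t,j}^2\ge a^2/40$.

**Lemma 8** (Prediction)**.** *Let $N\ge N_0=3\cdot2^{10}$ and $\tau>0$. Let $s$ be uniform on $\{-1,1\}^N$, let $\xi,\zeta$ be random vectors in $\mathbb R^N$, and let $\theta\in\mathbb R^N$ be a function of $s$. Assume that:*

*(a) each $s_i$ is independent of $(s_1,\dots,s_{i-1},\xi_1,\dots,\xi_i)$;*

*(b) $s_i\theta_i\ge\tau$ for all $i$;*

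*(c) $\mathbb P(\zeta+d\theta\in\mathcal S\mid s)\le e^{d\epsilon}\big(\mathbb P(\zeta\in\mathcal S\mid s)+\delta/\epsilon\big)$ for all integers $d\ge1$ and measurable $\mathcal S$;*

*(d) $\mathbb P\big(\|\zeta-\xi\|_1>2^{-11}N\tau/\epsilon\big)\le\beta$, where $\ell':=\ln\frac1{\beta+\delta/\epsilon}\ge4$.*

*Then, with an absolute constant,*
$$\sigma^2:=\tfrac1N\mathbb E\|\xi\|_2^2\gtrsim\tau^2N\min\{N,\ell'\}/\epsilon^2 .$$

*Proof.* Assume $\sigma<\infty$, and set
$$\ell=\min\{N,\ell'\},\qquad d=\lceil2^{-10}\ell/\epsilon\rceil,\qquad a=d\tau,\qquad b=3\sigma+a .$$
Let $\phi$ clip a real number to $[-b,b]$, and define $Z(u)=\frac1N\sum_is_i\phi(u_i)$. We use three facts.

First, by (a), the terms $s_i\phi(\xi_i)$ are martingale differences bounded by $b$. By Azuma's inequality, each of the events $Z(\xi)\ge a/8$ and $Z(\xi)\le-a/8$ has probability at most $e^{-J}$, where $J=Na^2/(128b^2)$.

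Second, by (b), $s_i[\phi(\xi_i+d\theta_i)-\phi(\xi_i)]$ is nonnegative, and it is at least $a$ when $|\xi_i|\le3\sigma$. The expected fraction of indices with $|\xi_i|>3\sigma$ is at most $1/9$. By Markov's inequality, $Z(\xi+d\theta)\ge Z(\xi)+a/2$ with probability at least $3/4$.

Third, $a/8\ge2^{-11}\tau/\epsilon$ because $\ell\ge4$. By (d), outside an event of probability at most $\beta$, replacing $\xi$ by $\zeta$ changes both $Z(\xi)$ and $Z(\xi+d\theta)$ by at most $a/8$.

Together, these give
$$\mathbb P\big(Z(\zeta)\ge a/4\big)\le e^{-J}+\beta,\qquad \mathbb P\big(Z(\zeta+d\theta)\ge a/4\big)\ge\tfrac34-e^{-J}-\beta .$$
Apply (c) for each value of $s$ and average to obtain
$$\tfrac34\le2e^{d\epsilon}\big(e^{-J}+e^{-\ell'}\big).$$
Therefore $\min\{J,\ell'\}\le d\epsilon+2\le2^{-10}\ell+3$. The right side is smaller than $\ell'$, so
$$J\le2^{-10}\ell+3\le\min\{\ell,\ 2^{-9}N\}.$$
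The bound $J\le2^{-9}N$ gives $b\ge2a$, hence $\sigma\ge b/6$. The bound $J\le\ell$ gives $b^2\ge Na^2/(128\ell)$. Since $a\ge2^{-10}\ell\tau/\epsilon$, the claim follows. □

**The hard instances.** Fix integers $k,M\ge1$ and a number $h>0$. Suppose that linear functionals $f,g_1,\dots,g_k$ and points $z(s)$, $s\in\{-1,1\}^k$, satisfy
$$\|f\|_*\le1,\qquad\|z(s)\|\le1,\qquad f(z(s))\ge1-\tfrac1{2M},\qquad g_j(z(s))=hs_j. \tag{7}$$
Define $A(s)$ by
$$A(s)^{-1}w=\tfrac14w+\tfrac34f(w)\,z(s). \tag{8}$$
The map (8) has norm at most one. Its inverse is
$$A(s)w=4w-\frac{12f(w)}{1+3f(z(s))}\,z(s).$$
So $A(s)$ is non-contracting and has norm below 9.

**Lemma 9.** *Run a private causal mechanism on $A_t=A(s^t)$, with $s^t$ independent and uniform. Take any $M$ consecutive times and relabel them $1,\dots,M$. Put $v_t=\Phi_{t,M}z(s^M)$ and*
$$\xi_{t,j}=g_j(V_t),\qquad\zeta_{t,j}=g_j\Big(V_t-\sum_{i=t}^{M-1}\Phi_{t,i+1}W_i\Big),\qquad\theta_{t,j}=g_j(v_t).$$
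*In lexicographic order, these satisfy (a)–(c) with $N=kM$ and $\tau=h/8$. If $k=1$, $\|g_1\|_*\le1$ and $Mh\ge1/8$, then the probability in (d) is at most $2^{16}\epsilon\sum_{i=1}^{M-1}\mathbb E\|W_i\|$.*

*Proof.* Property (a) is causality. Property (c) is (2), applied to (3) at time $M$ with $x=0$ and $x'=dv_M$, and averaged over any signs that precede the window.

For (b), equation (8) gives, for $t<M$,
$$f(v_t)=\big(\tfrac14+\tfrac34f(z(s^t))\big)f(v_{t+1}),\qquad g_j(v_t)=\tfrac14g_j(v_{t+1})+\tfrac34hs_j^tf(v_{t+1}).$$
By backward induction, $1\ge f(v_t)\ge(1-\frac1{2M})^M\ge\frac12$ and $|g_j(v_t)|\le h$. Hence $s_j^tg_j(v_t)\ge\frac38h-\frac14h=h/8$ for $t<M$. For $t=M$, this quantity equals $h$.

For the last claim, (8) gives $|g_1(A(s)^{-1}w)|\le\frac14|g_1(w)|+\frac34h\|w\|$. Iterating,
$$|g_1(\Phi_{t,i+1}w)|\le\big(4^{-(i+1-t)}+h\big)\|w\| .$$
Summing over $t\le i$ and then over $i$,
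$$\|\zeta-\xi\|_1\le\big(\tfrac13+Mh\big)\sum_i\|W_i\|\le32N\tau\sum_i\|W_i\| .$$
Markov's inequality completes the proof. □

When $W\equiv0$, we have $\zeta=\xi$, so we may take $\beta=0$ and $\ell'=\ln(\epsilon/\delta)\ge\max\{4,L/2\}$. With $M=T$ and $kT\ge N_0$, the two lemmas give
$$\frac1{kT}\sum_{t,j}\mathbb E\,g_j(V_t)^2\ \gtrsim\ \frac{h^2\,kT\min\{kT,L\}}{\epsilon^2}, \tag{9}$$
with an absolute constant. The expectation includes the random signs, so some fixed sequence is at least as costly.

**Proof of Theorem 3.** *Lower bounds.* In each case below, (6) suffices if $kT<N_0$. Otherwise we apply (9).

- For $\ell_2$, take $k=n-1$, $h^2=1/(2kT)$ and $z(s)=(\sqrt{1-kh^2},\,hs)$. Let $f$ be the first coordinate and $g_1,\dots,g_k$ the remaining ones. Then (7) holds, $h^2kT=1/2$, and $k\ge n/2$.
- For $\ell_\infty$, take the same functionals, $h=1$ and $z(s)=(1,s)$. For $n=2$, this is system (1).
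- For $\ell_1$ and $n=2$, take $k=h=1$, $z(1)=e_1$, $z(-1)=e_2$, $f(w)=w_1+w_2$ and $g_1(w)=w_1-w_2$. This gives (4). For general $n$, place $\lfloor n/2\rfloor$ copies of (4) on the diagonal, followed by a 1 if $n$ is odd. The proof of Lemma 9 applies to each block, with $v_t$ supported on that block. Summing (9) over the blocks gives the bound.

*Upper bounds.* For $\ell_1$ and $\ell_\infty$, use independent sensor noise. The map $x\mapsto(\Phi_{r,t}x)_{r\le t}$ has sensitivities $(\Delta_1,\Delta_2)$ at most $(T,\sqrt T)$ and $(nT,\sqrt{nT})$, respectively. Apply the better half of Theorem 2.

For $\ell_2$, set $D_1=I$ and $D_{t+1}=(I-A_t^{-\top}A_t^{-1})^{1/2}$, and measure $D_tx_t$ with fresh noise at time $t$. The measurements up to time $t$ are $Qx_t+\nu$, where $Q$ stacks the matrices $D_r\Phi_{r,t}$. For $r\ge2$,
$$\|D_r\Phi_{r,t}x\|_2^2=\|\Phi_{r,t}x\|_2^2-\|\Phi_{r-1,t}x\|_2^2 .$$
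The sum telescopes, so $Q^\top Q=I$. Thus $\Delta_2=1$ and $\Delta_1\le\sqrt{nT}$.

Publish $\hat y_t=Q^\top(Qx_t+\nu)$. All responses so far are functions of $Qx_t+\nu$, and each coordinate of $V_t=Q^\top\nu$ has the variance of one entry of $\nu$. By Theorem 2, variance $\min\{2nT,3L\}/\epsilon^2$ suffices. □

**Proof of Remark 4.** For state-dependent sensor noise, we use the averaging device of [17]. Draw $x_1=X$ uniformly from a large cube, and include $X$ in the seed. Properties (a) and (b) are unchanged.

Let $\iota$ be the largest total variation distance between $X$ and $X+v$ over $\|v\|\le1$. Given the signs, compare the runs started from $X$ and from $X+dv_1$, and subtract from both outputs the trajectory started from $X$. The first run gives $(V_t)_t$. The second gives a law within $d\iota$ of that of $(V_t+dv_t)_t$. Since $d\iota\le e^{d\epsilon}\iota/\epsilon$, inequality (2) gives (c) with $\delta+\iota$ in place of $\delta$. The same reasoning applies to (6). Now let the cube grow, so that $\iota\to0$.

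For the second statement, let $n=2$ and let $w$ be a unit vector with $f(w)=0$. If the signs are known, so are the vectors $v_t$ of Lemma 9, and we can write $x_t=\alpha v_t+\psi_tw$. Since $A_tv_t=v_{t+1}$ and $A_tw=4w$, the coefficient $\alpha$ is constant and $\psi_{t+1}=4\psi_t$. Moreover,
$$|\alpha|=|f(x_t)|/f(v_t)\le2\|x_t\|,\qquad|\psi_t|\le3\|x_t\| .$$
Measuring $\alpha$ once and each $\psi_t$ once therefore has $\Delta_1\le2+3\cdot\frac43=6$ at all times. Laplace noise gives error $O(1/\epsilon^2)$. □

**Proof of Proposition 6.** For $p=\infty$, the claim follows from $\|\Phi_{r,t}x\|\le\|x\|$ and $\Phi_{t,t}=I$. Let $p<\infty$. Each $\lambda_k(t)$ is positive and nondecreasing in $t$. We begin with two estimates.

The partial sum $u_k=\sum_{i\le k}c_i(t;v)b_i(t)$ lies in $c_k(t;v)e_k+E_{k-1}$. Hence $\lambda_k(t)|c_k(t;v)|\le|u_k|_t$, and so $|u_{k-1}|_t\le2|u_k|_t$. Starting from $u_n=v$, we obtain
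$$\lambda_k(t)\,|c_k(t;v)|\le2^n|v|_t. \tag{10}$$

Next, let $r\le t$. In the norm $|\cdot|_r$, which is isometric to $\|\cdot\|$, both $b_k(r)$ and $b_k(t)$ have length at most $\lambda_k(t)$. Their midpoint lies in $e_k+E_{k-1}$, so it has length at least $\lambda_k(r)$. By the definition of $\rho$,
$$|b_k(t)-b_k(r)|_r\le2\lambda_k(t)\,\rho\big(1-\lambda_k(r)/\lambda_k(t)\big).$$
Since $1-u\le1-u^p$ on $[0,1]$, it follows that
$$|b_k(t)-b_k(r)|_r^p\le(2\gamma)^p\big(\lambda_k(t)^p-\lambda_k(r)^p\big). \tag{11}$$

*Upper estimate.* Fix $t$ and $v$ with $|v|_t\le1$, and abbreviate $c_k(r)=c_k(r;v)$. Call a sequence $t_1<\dots<t_m\le t$ *$k$-doubling* if $\lambda_k(t_{j+1})\ge2\lambda_k(t_j)$ for all $j<m$. Define
$$U_k^p=\max\sum_{j\le m}\lambda_k(t_j)^p|c_k(t_j)|^p,\qquad S_k^p=\max\sum_{j<m}\big(\lambda_k(t_{j+1})^p-\lambda_k(t_j)^p\big)|c_k(t_{j+1})|^p .$$
The first maximum is over $k$-doubling sequences, and the second is over all increasing sequences in $\{1,\dots,t\}$. The times at which index $k$ is measured are $k$-doubling, so it suffices to bound every $U_k$. We claim that
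$$S_k\le4U_k,\qquad U_k\le2^{n+1}+2^{n+2}\gamma\sum_{i>k}S_i. \tag{12}$$
Downward induction on $k$ then bounds $U_k$ in terms of $n$ and $\gamma$ alone.

For the first inequality, group the terms of the sum defining $S_k$ by the integer $a$ for which $\lambda_k(t_{j+1})\in[2^a,2^{a+1})$. The increments in a group sum to at most $2^{(a+1)p}$. Let $r_a$ be the time $t_{j+1}$ in the group with the largest $|c_k|$. The group contributes at most $2^p\lambda_k(r_a)^p|c_k(r_a)|^p$. The times $r_a$ with even $a$ are $k$-doubling, and so are those with odd $a$. Thus $S_k^p\le2^{p+1}U_k^p$.

For the second inequality, take a $k$-doubling sequence and put
$$a_j=\lambda_k(t_j)|c_k(t_j)|,\qquad d_j=\lambda_k(t_j)\,|c_k(t_j)-c_k(t_{j+1})| .$$
Then $a_j\le a_{j+1}/2+d_j$ for $j<m$, and $a_m\le2^n$ by (10). Therefore
$$\|a\|_p\le2^{n+1}+2\|d\|_p .$$
Apply the functional $c_k(t_j;\cdot)$ to $v=\sum_ic_i(t_{j+1})b_i(t_{j+1})$. It vanishes on $E_{k-1}$, and $b_i(t_{j+1})-b_i(t_j)\in E_{i-1}$. Hence
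$$c_k(t_j)-c_k(t_{j+1})=\sum_{i>k}c_i(t_{j+1})\;c_k\big(t_j;\,b_i(t_{j+1})-b_i(t_j)\big).$$
By (10) and (11),
$$d_j\le2^{n+1}\gamma\sum_{i>k}|c_i(t_{j+1})|\big(\lambda_i(t_{j+1})^p-\lambda_i(t_j)^p\big)^{1/p}.$$
Minkowski's inequality gives $\|d\|_p\le2^{n+1}\gamma\sum_{i>k}S_i$, which proves (12).

*Lower estimate.* Let $\varphi_k=\lambda_k(r)c_k(r;\cdot)$ be the last functional of index $k$ measured by time $t$. Then $\varphi_k(b_i(t))=0$ for $i<k$, and $\varphi_k(b_k(t))=\lambda_k(r)\ge\lambda_k(t)/2$. For $i>k$, (10) gives $|\varphi_k(b_i(t))|\le2^n\lambda_i(t)$. Thus, for every $v$,
$$\tfrac12\lambda_k(t)|c_k(t;v)|\le|\varphi_k(v)|+2^n\sum_{i>k}\lambda_i(t)|c_i(t;v)| .$$
Downward induction yields
$$|v|_t\le\sum_k\lambda_k(t)|c_k(t;v)|\lesssim\max_k|\varphi_k(v)| .$$
Taking $v=\Phi_{1,t}x$ in both estimates finishes the proof. □

**Proof of Theorem 5.** *Part 1.* We realize (7) with $k=1$ for any $M\ge1$. Let $\eta=1/(4M)$, let $a,b$ attain $\rho(\eta)$, and put $e=(a+b)/2$ and $u=(a-b)/2$. Choose $f$ with $\|f\|_*=1$ and $f(e)=\|e\|$. Then $f(a),f(b)\in[1-2\eta,1]$ and $|f(u)|\le\eta$.

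For every real $\lambda$,
$$\|u-\lambda e\|\ge\max\big\{\rho(\eta)-|\lambda|\|e\|,\ |\lambda|\|e\|-\eta\big\}\ge\tfrac12\big(\rho(\eta)-\eta\big)\ge\tfrac14\rho(\eta),$$
because $\rho(\eta)\ge\sqrt\eta\ge2\eta$ by (5). By the Hahn–Banach theorem, there is a functional $g_1$ with $\|g_1\|_*=1$, $g_1(e)=0$ and
$$h:=g_1(u)\ge\tfrac14\rho\big(\tfrac1{4M}\big)\ge\frac1{8\sqrt M}. \tag{13}$$
The points $z(1)=a$ and $z(-1)=b$ satisfy (7). Now take $M=T$ and apply (9), or (6) if $T<N_0$. The second inequality of part 1 follows from (5).

*Part 2.* The matrix $Q_t$ has at most $nT$ rows. By Proposition 6 and Hölder's inequality,
$$\Delta_1\lesssim T^{1-1/p},\qquad\Delta_2\lesssim T^{1/2-1/p}.$$
By Theorem 2, noise of variance $\sigma^2\lesssim T^{1-2/p}\min\{T,L\}/\epsilon^2$ makes $Q_tx_t+\nu$ private at every $t\le T$. All responses up to time $t$ are functions of this vector.

Finally, $\|Q_tx\|_2\ge\|Q_tx\|_p\gtrsim\|x\|$. So the least-squares error satisfies
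$$\mathbb E\|V_t\|_2^2=\sigma^2\operatorname{tr}\big[(Q_t^\top Q_t)^{-1}\big]\lesssim\sigma^2 .$$

*The equivalences.* If the growth bound of part 2 holds, part 1 gives $\rho(\frac1{4T})=O(T^{-1/p})$. Since $\rho$ is nondecreasing, the norm is $p$-uniformly convex. If the error is bounded, part 1 forces both $L<\infty$ and $\rho(\frac1{4T})=O(T^{-1/2})$. The converses are part 2. □

**Proof of Theorem 7.** *Lower bounds.* Let $c_0=2^{-38}$. We show that every integer $M\in[1,T]$ with $MF\le c_0$ satisfies
$$\epsilon^2C_T^\star(F)\gtrsim M^{1-2/p}\min\Big\{M,\ L,\ \ln\frac1{MF}\Big\}. \tag{14}$$
For $M<N_0$, this follows from (6). Otherwise, run the instance (13) with random signs at all times, against a feasible mechanism of worst-case cost $C$.

The horizon contains at least $T/(2M)$ disjoint windows of length $M$. By Markov's inequality, in one of them
$$\sum_{t=1}^M\mathbb E\|V_t\|_2^2\le6nMC\qquad\text{and}\qquad\epsilon\sum_{t=1}^{M-1}\mathbb E\|W_t\|\le6MF .$$
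Lemma 9 applies to this window with $\beta=2^{19}MF\le\sqrt{MF}$. Since $\delta/\epsilon\le\sqrt\delta/10$, we have $\ell'\ge4$ and $\ell'\gtrsim\min\{L,\ln\frac1{MF}\}$. Lemma 8 and (13) now give (14).

The choice $M=\lfloor c_0H\rfloor$ gives the general lower bound.

For tightness, take $M=\lfloor c_0\min\{T,F^{-1/2}\}\rfloor$. If $M\ge1$, then $M\gtrsim\Lambda$ and $\ln\frac1{MF}\ge\frac12\ln\frac1F$, so the minimum in (14) is $\gtrsim\Lambda$. Moreover, $M^{1-2/p}\asymp H^{1-2/p}$ when $p=2$ or $F\le T^{-2}$.

If either choice gives $M=0$, the corresponding claimed bound is $O(1)$, and (6) suffices.

*Upper bound.* We prove the bounds $H^{1-2/p}L$ and $H^{1-2/p}\ln(1/F)$. They suffice unless $T\le\ln(1/F)$, in which case $H=T$ and Theorem 5 applies.

Let $\epsilon_0=\epsilon/5$ and $q=F/(10n)$. Let $\mu$ be the symmetric density proportional to $e^{-\epsilon_0\|w\|}$. Under $\mu$,
$$\mathbb E\|w\|=n/\epsilon_0,\qquad\mathbb E\|w\|^2=n(n+1)/\epsilon_0^2 .$$

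*Step 1: periodic perturbations.* Divide time into blocks of length $\lceil1/q\rceil$. Let $W_t=R_t$, where $R_t$ is an independent sample of $\mu$ at each transition between blocks, and is zero otherwise. The input effort is at most $5nq=F/2$.

In each block, restart the measurement rule of Subsection III-B. Its matrices satisfy $\|Q_tx\|_2\le\Gamma\|x\|$ with $\Gamma\lesssim H^{1/2-1/p}$. Use Gaussian measurement noise of standard deviation $\Gamma\sigma$. The resulting sensor noise $G_t$ satisfies $\mathbb E\|G_t\|_2^2\lesssim H^{1-2/p}\sigma^2$.

Suppose that the current block starts at $t_0$. By (3), the responses up to time $t$ are a function of
$$\mathcal M(x)=\big(Q_tx/\Gamma+\sigma\nu,\ \ \Phi_{t_0,t}x-R_{t_0-1}\big)$$
and of independent noise from earlier blocks. Here $\nu$ is standard Gaussian, and the second component is absent in the first block. That component is $(\epsilon_0,0)$-private. If $\delta>0$, the choice $\sigma^2=12L/\epsilon^2$ makes the first component $(\epsilon/2,\delta)$-private. This proves the bound $H^{1-2/p}L$.

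*Step 2: rare kicks.* Let $K_0,K_1,\dots$ be independent, each drawn from $\mu$ with probability $q$ and zero otherwise. Set
$$W_t=R_t+K_t,\qquad V_t=G_t-K_{t-1},\qquad\epsilon_0^2\sigma^2=n^2+\tfrac12\ln(2/q).$$
The input effort is at most $F$, and $\epsilon^2C_T\lesssim H^{1-2/p}\ln(1/F)$.

By (3), the responses up to time $t$ are now a function of $\mathcal M(x-K_{t-1})$ and of noise independent of it, which includes $K_0,\dots,K_{t-2}$. It remains to show that $x\mapsto\mathcal M(x-K_{t-1})$ is $(\epsilon,0)$-private.

Fix an output. Its density under $\mathcal M(x)$ is $P(x)=e^{u(x)+\psi(x)}$, where $\psi$ is $\epsilon_0$-Lipschitz and $u$ is a quadratic with
$$u(x+w)\ge u(x)+\nabla u(x)\cdot w-\|w\|^2/(2\sigma^2). \tag{15}$$
Its density under $\mathcal M(x-K_{t-1})$ is
$$\bar P=(1-q)P+qP_1,\qquad P_1=P*\mu .$$
The function $\ln P_1$ is $\epsilon_0$-Lipschitz, because $\ln\mu$ is. By Jensen's inequality, (15), the symmetry of $\mu$ and $\epsilon_0\sigma\ge1$,
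$$P_1(x)\ge e^{-n(n+1)/2-n}P(x)\ge e^{-2n^2}P(x). \tag{16}$$

Consider a point $x$ at which $P$ and $P_1$ are differentiable, and let $\kappa=\|\nabla u(x)\|_*$. There are two cases.

- If $\kappa\le4\epsilon_0$, then $\|\nabla P\|_*\le5\epsilon_0P$, and hence $\|\nabla\bar P\|_*\le5\epsilon_0\bar P$.
- If $\kappa>4\epsilon_0$, choose $w$ with $\|w\|=\kappa\sigma^2/2$ and $\nabla u(x)\cdot w=\kappa\|w\|$. By (16) at $x+w$ and by (15),
$$P_1(x)\ge e^{-\epsilon_0\|w\|-2n^2}P(x+w)\ge e^{\kappa^2\sigma^2/8-2n^2}P(x).$$
The function $\kappa e^{-\kappa^2\sigma^2/8}$ decreases for $\kappa\ge2/\sigma$, so
$$\|\nabla P\|_*\le2\kappa P\le8\epsilon_0e^{2n^2-2\epsilon_0^2\sigma^2}P_1=4q\epsilon_0P_1 .$$
Hence $\|\nabla\bar P\|_*\le5q\epsilon_0P_1\le5\epsilon_0\bar P$.

The function $\ln\bar P$ is locally Lipschitz, and its gradient has dual norm at most $5\epsilon_0=\epsilon$ almost everywhere. It is therefore $\epsilon$-Lipschitz, which proves $(\epsilon,0)$-privacy. □
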